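# Thompson Sampling for the MNL-Bandit Adapts to the Effective Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MNL-Bandit, a seller repeatedly offers at most $K$ of $N$ items with known revenues $r_i$ and observes choices from an unknown multinomial logit model. Agrawal, Avadhanula, Goyal and Zeevi proved that a boosted, horizon-dependent form of Thompson Sampling has regret $O(\sqrt{NT}\log TK+N\log^2TK)$. Under their assumptions, we show that a sampler using one Gaussian draw per period, with no boosting and no knowledge of the horizon, has regret $O(\sqrt{DT}+N\log^2T)$. Here $D$ is an effective number of items. It is at most $z^*(1-z^*)\sum_i(r_i-z^*)_+$, where $z^*$ is the unknown optimal revenue. It is always smaller than $N$ and can stay bounded as $N$ grows. The leading term has no logarithmic factor, and we prove matching lower bounds for broad families of instances.

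## 1. Introduction

In a multi-armed bandit with $N$ arms, the worst-case regret over $T$ periods is of order $\sqrt{NT}$, because any arm might be the best. The MNL-Bandit is a combinatorial version of this problem. A seller displays a set of items, and a user buys at most one of them. The same rate is known to hold there up to logarithmic factors.

A retailer or an advertising platform knows more than a bandit player, because it knows what each item pays when chosen. An item that pays less than the optimal revenue per user is never worth displaying. If an item pays only slightly more, an error in its estimated popularity matters little. Counting all items equally can therefore greatly overstate the cost of learning. The optimal revenue is unknown, however, so the seller cannot tell in advance which items matter.

We show that Thompson Sampling (TS) with correlated samples makes this distinction by itself. We start from the algorithm of Agrawal et al. [1] and remove its epochs, its variance boosting and its dependence on $T$. In the leading term of the regret, the number of items is then replaced by a quantity determined by their margins over the optimal revenue, and the logarithm disappears.

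## 2. Problem Formulation

Item $i\in\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\ge0$. The outside option $0$ has weight $v_0=1$. In period $t$ the seller offers a set $S_t$ of at most $K$ items and observes a choice $c_t\in S_t\cup\{0\}$. The choice probabilities and expected revenue of a set $S$ are

$$p_i(S)=\frac{v_i}{1+\sum_{j\in S}v_j}\quad(i\in S\cup\{0\}),\qquad R(S,\mathbf v)=\sum_{i\in S}r_ip_i(S).$$

With $z^*=\max_{|S|\le K}R(S,\mathbf v)$, the regret is

$$\mathrm{Reg}(T,\mathbf v)=\mathbb E\sum_{t=1}^T\big(z^*-R(S_t,\mathbf v)\big).$$

Call $a_i=(r_i-z^*)_+$ the *margin* of item $i$, and define

$$A=\sum_{i=1}^Na_i,\qquad \omega=\max_{|S|\le K}\sum_{i\in S}a_ip_i(S),\qquad D=\omega A,\qquad B=\sum_{i:\,r_i>z^*/2}r_i.$$

Thus $A$ is the total margin, and $\omega$ is the largest expected margin that can be earned from one user. We call $D$ the *effective number of items*. Since $a_i\le(1-z^*)r_i$, we have

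$$D\le z^*(1-z^*)\sum_{i=1}^N(r_i-z^*)_+\le\frac{4N}{27},\qquad A\le B\le N.\tag{1}$$

Throughout, $L=\log(eT)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Outline.** Section 3 discusses earlier work, and Section 4 gives the algorithm. Sections 5 and 6 present the upper and lower bounds. Complete proofs are in the appendices.

## 3. Related Work and Overview of Contribution

Rusmevichientong et al. [14] and Sauré and Zeevi [16] studied this problem with policies that separate exploration from exploitation. When all $v_i\le1$, the optimistic policy of [2] has regret $O(\sqrt{NT\log NT}+N\log^2NT)$. Dong et al. [7] give an anytime policy with regret $O(\sqrt{NT\log T})$. For TS, the main theorem of [1] is

$$\mathrm{Reg}(T,\mathbf v)\le C_1\sqrt{NT}\log TK+C_2N\log^2TK.\tag{2}$$

Chen and Wang [5] prove a lower bound of $\Omega(\sqrt{NT})$ for $K\le N/4$. See [19] for a recent account of this line of work.

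Better rates are known in special situations. Without a capacity constraint, $O(\sqrt T)$ is attainable [6]. Yang [18] proves logarithmic bounds that scale with inverse suboptimality gaps. For models with $d$ features, Lee and Oh obtain $\tilde O(d\sqrt{T/K})$ for equal revenues [12], as well as variance-dependent bounds [13]. In our setting $d=N$, so these last two bounds are linear in $N$.

In the ordinary bandit, TS with independent Gaussian samples has worst-case regret $\Omega(\sqrt{NT\log N})$ [3]. The logarithm can be removed by clipping the samples at an index of MOSS type [4, 9], or by sampling only with a small probability [10]. The use of one random number for all items comes from [1]. It also appears in RandUCB [17] and in recent work on semi-bandits [8], whose worst-case bounds contain logarithmic factors.

**Our Contributions.** We improve (2) in three ways.

1. *The effective number of items replaces $N$.* Theorem 1 gives regret $O(\sqrt{DT}+B\log^2T)$, with no dependence on gaps. With unit revenues and weights of order one, the leading term is $\sqrt{NT}/K$. If $r_i\le i^{-1/2}$, the whole bound is $O(\sqrt T+\log^2T/z^*)$ for every $N$ and $K$.
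2. *The leading term is sharp.* It has no logarithm, and Theorem 2 matches it up to a constant on broad families of instances. For unit revenues and optimal revenue near $z$, the rate is $(1-z)\sqrt{zNT}$.
3. *Boosting is unnecessary.* The experiments in [1] favor correlated sampling without boosting, but the proof there requires boosting. We analyze an unboosted sampler whose sampling rule involves none of $T$, $N$, $K$ and $D$.

The bounds of [6] and [18] can be smaller than ours when there is no capacity constraint or when the gaps are large. We retain the assumption $v_i\le1$ of [1].

## 4. Algorithm

### 4.1 Challenges and key ideas

**Sampling in every period.** The algorithm of [1] repeats a set until the outside option is chosen. A pessimistic sample can then stay in force for about $K$ periods. That analysis compensates by taking the largest of $K$ samples. We instead draw a new sample in every period.

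To do so we use pairwise comparisons with the outside option, following Saha and Gaillard [15]. Let $k_i(t)$ be one plus the number of purchases of $i$ before period $t$. Let $n_i(t)$ be one plus the number of earlier periods in which $i$ was offered and nothing was bought. These counters keep the geometric structure used in [1, 2].

**Lemma 1 (Pairwise comparisons).** *Fix an item $i$. The process can be coupled with the partial sums $Y_{i,0}=0,Y_{i,1},\dots$ of i.i.d. geometric variables on $\{0,1,\dots\}$ with mean $v_i$, so that*
$$1+Y_{i,n-1}\le k_i(t)\le1+Y_{i,n}\quad\text{whenever }n_i(t)=n.$$

**Approximation on the square-root scale.** The conjugate posterior of [1] is $1/(1+v_i)\sim\mathrm{Beta}(n_i,k_i)$. Under it, $\sqrt{v_i}$ has mean about $\sqrt{k_i/n_i}$ and variance of order $1/n_i$. We apply the Gaussian approximation to $\sqrt{v_i}$. On this scale the estimation error has Gaussian tails even for rarely purchased items, so no horizon-dependent correction is needed.

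### 4.2 A TS algorithm with a single correlated sample

> **Algorithm 1.** Set $\kappa=120$ and $k_i=n_i=1$ for all $i$. For $t=1,2,\dots$:
>
> (a) *(Correlated sampling)* Draw $\theta_t\sim\mathcal N(0,\kappa^2)$. For every $i$, set
> $$\mu_i(t)=\frac{\max\{1,\sqrt{k_i}+\theta_t\}^2}{n_i}.$$
>
> (b) *(Subset selection)* Offer $S_t\in\arg\max_{|S|\le K}R(S,\boldsymbol\mu(t))$ and observe $c_t$.
>
> (c) *(Posterior update)* If $c_t\ne0$, increase $k_{c_t}$ by one. Otherwise increase $n_i$ by one for every $i\in S_t$.

Step (b) takes polynomial time [14]. As in [1], the posterior variance is inflated by a constant. We have not optimized that constant.

## 5. Regret Analysis

**Assumption 1.** Every item satisfies $v_i\le v_0=1$.

**Theorem 1.** *There are absolute constants $C_1,C_2$ such that, for every instance satisfying Assumption 1 and every $T\ge1$, Algorithm 1 has*
$$\mathrm{Reg}(T,\mathbf v)\le C_1\sqrt{DT}+C_2B\log^2(eT).$$

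By (1), this improves on (2) for every instance, up to the absolute constants. Even in the worst case, it matches the lower bound of [5] once $T\ge N\log^4(eT)$.

### 5.1 Proof Sketch

We may assume $z^*>0$. Fix an optimal set $S^*$ of minimum cardinality, and write
$$u_i=v_ia_i,\qquad p^*=p_0(S^*),\qquad z_t=R(S_t,\boldsymbol\mu(t)).$$
The regret in period $t$ is the sum of a pessimism term $z^*-z_t$ and an overestimation term $z_t-R(S_t,\mathbf v)$. We state the tools for bounding them here and combine them in Appendix D.

**Structural properties of the optimal revenue.** The next lemma rests on the description of optimal sets by scores [14, 18]. Its last part is an exchange property of the kind used for matroid bandits [11].

**Lemma 2 (Scores and exchanges).** *We have $u_j>0$ for $j\in S^*$, and $\sum_{i\in S}u_i\le\sum_{j\in S^*}u_j=z^*$ whenever $|S|\le K$. In particular, $p^*z^*\le\omega$. In every period, the following hold.*

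1. *Each $i\in S_t$ has $r_i\ge z_t$, and*
$$z_t-R(S_t,\mathbf v)=p_0(S_t)\sum_{i\in S_t}(\mu_i(t)-v_i)(r_i-z_t).$$
2. *If $0\le x_j\le\mu_j(t)$ for all $j\in S^*$, then*
$$z_t-z^*\ge\frac{\sum_{j\in S^*}a_j(x_j-v_j)}{1+\sum_{j\in S^*}x_j}.$$
3. *Each $j\in S^*$ with $r_j>z_t$ can be assigned a distinct partner $i\in S_t$ such that $u_i\le u_j$ and $\mu_i(t)(r_i-z_t)\ge\mu_j(t)(r_j-z_t)$.*

**Concentration of the estimates and samples.** For $v_i>0$, define the relative uncertainty and the standardized underestimate of item $i$ by
$$f_i(t)=\frac1{\sqrt{n_i(t)v_i}},\qquad \zeta_i(t)=\sqrt{n_i(t)v_i}-\sqrt{k_i(t)}.$$

**Lemma 3 (Underestimates).** *For $v_i>0$ and $F,x>0$,*
$$\mathbb E\max_{t\le T}f_i(t)\mathbf 1\{f_i(t)\le F,\ \zeta_i(t)>x\}\le4Fe^{-x^2/12},\qquad \mathbb E\max_{t\le T}\Big(\frac{n_i(t)v_i}{k_i(t)}\Big)^{24}\le C.$$

**Lemma 4 (Overestimates).** *For every item $i$, every $y>0$ and every $\Theta\ge1$,*
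$$\mathbb E\sum_{t\le T}\mathbf 1\{\theta_t\le\Theta,\ i\in S_t\}\,p_0(S_t)\big(\mu_i(t)-(1+y)v_i\big)_+\le C\Theta^2\Big(\frac1y+L\Big).$$

We measure overestimation beyond a relative tolerance $y$ by
$$W_t(y)=p_0(S_t)\sum_{i\in S_t}a_i\big(\mu_i(t)-(1+y)v_i\big)_+.$$
Lemma 4 gives it a total budget:
$$\mathbb E\sum_{t\le T}\mathbf 1\{\theta_t\le\Theta\}W_t(y)\le CA\Theta^2\Big(\frac1y+L\Big).\tag{3}$$
Since $p_0(S_t)\sum_{i\in S_t}u_i$ is at most both $\omega$ and $p_0(S_t)z^*$, we also have
$$W_t(0)\le W_t(y)+y\min\{\omega,\ p_0(S_t)z^*\}.\tag{4}$$

**Anti-concentration.** As in [1, 3], pessimistic periods are charged to optimistic ones. We cannot wait until all items of $S^*$ are optimistic together, since the largest of their errors can grow with $K$. We therefore group them by the size of their error.

For $j\in S^*$ with $f_j(t)<1$, the *level* of $j$ is the least $h\in\{1,2,4,\dots\}$ with $h\ge\zeta_j(t)$. The other items of $S^*$ have no level. They are never underestimated, because they satisfy $\mu_j(t)\ge1/n_j(t)\ge v_j$. Put
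$$\rho_{t,h}=p^*\sum_{j\text{ of level }h}u_jf_j(t).$$
Let $H_t$ be the least maximizer of $h^2\rho_{t,h}$, and let $\rho_t=\rho_{t,H_t}$. These quantities are determined before $\theta_t$ is drawn. Lemma 2 and the sum of a geometric series give
$$\rho_t\le\omega,\qquad\sum_hh\rho_{t,h}\le2H_t^2\rho_t,\qquad\sum_{h>H_t}h\rho_{t,h}\le H_t\rho_t.\tag{5}$$

**Lemma 5 (Optimistic draws spend the budget).** *Let $\rho>0$ and $\Lambda\ge1$. Suppose that $\rho_t>\rho$ and $\theta_t\ge3H_t$.*

1. *We have $W_t\big(\frac{\rho}{5\omega}\big)\ge\frac\rho5$.*
2. *Call an item $j$ of level $H_t$ coarse if $f_j(t)>\Lambda^2\rho\,(1/\omega+1/a_j)$. If coarse items contribute at least $\rho/2$ to $\rho_t$, then*
$$W_t\Big(\frac{\Lambda\rho}{5\omega}\Big)\ge\frac\rho5\qquad\text{or}\qquad W_t\Big(\frac{\Lambda^2\rho}{\omega}\Big)\ge\frac\rho{4\Lambda}.$$

**Bounding the pessimism term.** This term is controlled by $H_t^2\rho_t$. Part 1 of Lemma 5 and the budget (3) limit the number of periods with $H_t=h$ and $\rho_t\approx\rho$ to about $D/\rho^2$, times a factor that grows with $h$. To offset that factor, we distinguish two cases. It is unlikely that well-sampled items are responsible for a high level. If poorly sampled items are responsible, part 2 applies at a larger tolerance, where the budget is smaller. The contributions of the levels then form a convergent series.

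**Bounding the overestimation term.** We apply (3) and (4) with $y$ of order $\sqrt{A/(\omega T)}$. Both $A/y$ and $y\omega T$ are then of order $\sqrt{DT}$. All items share one draw, so no maximum of $N$ Gaussian variables appears.

## 6. Lower Bounds

**Theorem 2.** *Fix the revenues, the capacity $K$, and numbers $z>0$, $m\in(0,1]$ and $a\ge2z/K$. Let $I$ be a set of $n\ge512K$ items such that*
$$r_i-z\ge a\quad\text{and}\quad m/2\le1-z/r_i\le m\qquad(i\in I).$$
*For every $T\ge na/(zm)$ and every policy, there is an instance satisfying Assumption 1 with $z\le z^*\le z(1+m/2)$ and*
$$\mathrm{Reg}(T,\mathbf v)\ge c\sqrt{zm\cdot na\cdot T}.$$

The factors $zm$ and $na$ correspond to $\omega$ and $A$. The proof, in Appendix E, adapts the change-of-measure argument of [5] to given revenues and a given optimal value.

**Corollary 1.** *Consider instances satisfying Assumption 1.*

1. *Let all revenues equal one, and let $N\ge512K$, $0<z\le K/(K+2)$ and $T\ge N/z$. The minimax regret over instances with $z\le z^*\le z+z(1-z)/2$ lies between*
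$$c(1-z)\sqrt{zNT}\qquad\text{and}\qquad C(1-z)\sqrt{zNT}+CNL^2.$$
2. *Let $r_1\ge\dots\ge r_N$ be arbitrary, and let $N\ge512K$ and $T\ge2N$. The minimax regret for these revenues lies between*
$$c\sqrt{T\max_{j\ge512K}jr_j^2}\qquad\text{and}\qquad C\sqrt{T\max_{j\ge1}jr_j^2}+CNL^2.$$

*Algorithm 1 attains all these upper bounds simultaneously.*

*Proof.* For part 1, use Theorem 1 with (1), and Theorem 2 with $n=N$ and $m=a=1-z$.

For part 2, put $M=\max_jjr_j^2$, and suppose that exactly $j\ge1$ revenues exceed $z^*$. Then $z^*\le\sqrt{M/j}$ and $A\le\sum_{i\le j}\sqrt{M/i}\le2\sqrt{Mj}$. Hence $D\le2M$. For the lower bound, take any $j\ge512K$ with $r_j>0$. Apply Theorem 2 with $I=\{1,\dots,j\}$, $z=r_j/3$, $a=2r_j/3$ and $m=1$. ∎

If $r_i\le i^{-1/2}$, the same calculation gives $D\le2$ and $B\le4/z^*$. This is the example announced in Section 3.

## 7. Conclusion

One shared Gaussian draw per period gives the MNL-Bandit a leading regret term of $\sqrt{DT}$, without tuning to the instance or the horizon. Our lower bound matches this term when a constant share of the total margin comes from sufficiently many items with comparable margins. We have not determined the optimal rate when a few items carry most of the margin. The constants in our analysis are large, and we have not evaluated the algorithm numerically.

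## Appendix A. Structural properties of the optimal revenue

**Proof of Lemma 2.** For any nonnegative weight vector $\mathbf w$ and any real $z$,
$$\Big(1+\sum_{i\in S}w_i\Big)\big(R(S,\mathbf w)-z\big)=\sum_{i\in S}w_i(r_i-z)-z.\tag{6}$$
Let $z$ be the optimal revenue under $\mathbf w$, and call $w_i(r_i-z)$ the score of $i$. By (6), every feasible set has total score at most $z$, with equality exactly for the optimal sets. An optimal set therefore contains no negative score. If it omits an item of positive score, it has $K$ elements, each with at least that score.

Take $\mathbf w=\mathbf v$. By minimality, $S^*$ contains no zero score. This proves the opening claims, since $p^*z^*=\sum_{j\in S^*}a_jp_j(S^*)$. It also shows that $u_i\le u_j$ for $i\notin S^*$ and $j\in S^*$.

*Part 1.* All $\mu_i(t)$ are positive, so $r_i\ge z_t$ on $S_t$. Apply (6) with $S=S_t$, $\mathbf w=\mathbf v$ and $z=z_t$. Then substitute $\sum_{i\in S_t}\mu_i(t)(r_i-z_t)$ for the final $z_t$.

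*Part 2.* We have
$$\sum_{j\in S^*}x_j(r_j-z_t)\le\sum_{j\in S^*}\mu_j(t)(r_j-z_t)_+\le z_t,$$
so $R(S^*,\mathbf x)\le z_t$. Now apply (6) with $\mathbf w=\mathbf x$ and $z=z^*=\sum_{j\in S^*}a_jv_j$.

*Part 3.* An item $j\in S_t$ is its own partner. If some $j\in S^*$ with $r_j>z_t$ is omitted, then $|S_t|=K$, and so $|S_t\setminus S^*|\ge|S^*\setminus S_t|$. Assign distinct elements of $S_t\setminus S^*$ to the omitted items. The two inequalities follow from the score comparisons above. ∎

## Appendix B. Concentration bounds

**Proof of Lemma 1.** Condition on the past, on $S_t$, and on the event that $i\in S_t$ and $c_t\in\{0,i\}$. Then $c_t=i$ has probability $v_i/(1+v_i)$. We may therefore generate each period by first deciding whether this event occurs. If it does, we read the outcome from the next entry of an i.i.d. sequence of such coin flips. Let $Y_{i,n}$ count the outcomes $i$ before the $n$th outcome $0$ in that sequence. ∎

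The next two proofs concern a single item, so we drop its index. No independence across items is used anywhere.

**Proof of Lemma 3.** We first show that, for $b,x>0$,
$$\mathbb P\big(\exists t:\ n(t)v\in[b,2b),\ \zeta(t)>x\big)\le e^{-x^2/12}.\tag{7}$$
On this event, Lemma 1 and $v\le1$ give, for some $n<2b/v$,
$$(n-1)v-Y_{n-1}\ge nv-k(t)\ge\zeta(t)\sqrt{nv}>x\sqrt b.$$
A geometric variable $X$ with mean $v\le1$ has $\mathbb EX^2\le3v$. Hence $\mathbb Ee^{-\lambda X}\le\exp(-\lambda v+\frac32\lambda^2v)$ for $\lambda>0$. It follows that $\exp(\lambda(nv-Y_n)-\frac32\lambda^2nv)$ is a supermartingale in $n$. The maximal inequality bounds the probability in (7) by $\exp(-\lambda x\sqrt b+3\lambda^2b)$. Take $\lambda=x/(6\sqrt b)$.

For the first claim, apply (7) with $b=2^l/F^2$ for $l\ge0$. On the $l$th block we have $f(t)\le F2^{-l/2}$, and $\sum_l2^{-l/2}<4$.

For the second claim, suppose that $n(t)v/k(t)>s\ge4$. Then $n(t)v>s$ and $\zeta(t)>\frac12\sqrt{n(t)v}$. By (7), the probability that this ever happens is at most $\sum_{l\ge0}e^{-2^ls/48}$. This tail bound gives the moment bound. ∎

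**Proof of Lemma 4.** Put $X_n=\Theta+(\sqrt{1+Y_n}-\sqrt{nv})_+$. We claim that $\mathbb EX_n^4\le C\Theta^4$. It suffices to bound $\mathbb E|\sqrt{Y_n}-\sqrt{nv}|^4$ by a constant.

- If $nv\le1$, this is at most $\mathbb E(Y_n-nv)^2\le2$.
- If $nv>1$, it is at most $\mathbb E(Y_n-nv)^4/(nv)^2\le C$, because the second and fourth central moments of each summand are at most $Cv$.

When $n(t)=n$ and $\theta_t\le\Theta$, we have $\mu(t)\le(\sqrt{nv}+X_n)^2/n$. Therefore
$$\big(\mu(t)-(1+y)v\big)_+\le\frac{X_n^2}n+\big(2X_n\sqrt{v/n}-yv\big)_+.\tag{8}$$
In the expectation to be bounded, we may replace $p_0(S_t)$ by $\mathbf 1\{c_t=0\}$. Every period that then contributes increases $n(t)$. It is thus enough to sum the expectation of the right side of (8) over $n\le T$.

The first term contributes at most $C\Theta^2L$. The second vanishes if $v=0$. Otherwise put $n_*=\Theta^2/(vy^2)$ and use $(s-b)_+\le\min\{s,s^4/b^3\}$. The second term then contributes at most
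$$C\Theta\sqrt v\int_0^\infty s^{-1/2}\min\{1,(n_*/s)^{3/2}\}\,ds=3C\Theta\sqrt{vn_*}=\frac{3C\Theta^2}y.\qquad∎$$

## Appendix C. Optimistic draws

We suppress the argument $t$ in $\mu_j$, $f_j$ and $\zeta_j$. Since $\sqrt{k_j}+\theta_t=\sqrt{n_jv_j}+\theta_t-\zeta_j$, every $j\in S^*$ satisfies
$$\mu_j\ge v_j\big(1+f_j(\theta_t-\zeta_j)\big)_+^2\ge v_j\big(1+2f_j(\theta_t-\zeta_j)\big).\tag{9}$$

**Proof of Lemma 5.** Write $H=H_t$ and $\delta=z_t-z^*$. For $j\in S^*$, define
$$x_j=\begin{cases}v_j(1+4Hf_j)&\text{if $j$ has level }H,\\ v_j(1-2hf_j)_+&\text{if $j$ has level }h>H,\\ v_j&\text{otherwise.}\end{cases}$$
By (9) and $\theta_t\ge3H$, we have $x_j\le\mu_j$. By (5),
$$p^*\sum_{j\in S^*}a_j(x_j-v_j)\ge4H\rho_t-2\sum_{h>H}h\rho_{t,h}\ge2H\rho_t.$$
Also $p^*(1+\sum_{j\in S^*}x_j)\le1+4H\le5H$. Lemma 2(2) gives $\delta\ge2\rho/5$.

In particular, $0\le r_i-z_t\le a_i$ on $S_t$. Lemma 2(1) now yields
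$$W_t(0)\ge z_t-R(S_t,\mathbf v)\ge\delta\ge2\rho/5.\tag{10}$$
Part 1 follows from (4).

For part 2, put $y_1=\Lambda\rho/(5\omega)$ and $y_2=\Lambda^2\rho/\omega$. There are three cases.

*Case 1: $\delta\ge\Lambda\rho/2$.* By (4) and (10), $W_t(y_1)\ge\Lambda\rho/2-\Lambda\rho/5\ge\rho/5$.

*Case 2: $p_0(S_t)\le p^*/\Lambda$.* Then $p_0(S_t)z^*\le\omega/\Lambda$. By (4) and (10), $W_t(y_1)\ge2\rho/5-\rho/5=\rho/5$.

*Case 3: $\delta<\Lambda\rho/2$ and $p_0(S_t)>p^*/\Lambda$.* A coarse item $j$ has $y_2<f_j<1$ and $\delta<a_jf_j/2$. Hence $r_j>z_t$, and
$$\mu_j(r_j-z_t)\ge u_j(1+4f_j)(1-f_j/2)\ge u_j\big(1+\tfrac32f_j\big).$$
Its partner $i$ from Lemma 2(3) therefore satisfies
$$a_i\big(\mu_i-(1+y_2)v_i\big)\ge u_j\big(1+\tfrac32f_j\big)-(1+y_2)u_j\ge\tfrac12u_jf_j.$$
The partners are distinct, so
$$W_t(y_2)\ge\frac{p^*}{2\Lambda}\sum_{j\text{ coarse}}u_jf_j\ge\frac\rho{4\Lambda}.\qquad∎$$

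## Appendix D. Proof of Theorem 1

Let $d_t=(z^*-z_t)_+$ and
$$W'_t=p_0(S_t)\sum_{i\in S_t:\ r_i>z^*/2}r_i\big(\mu_i(t)-2v_i\big)_+.$$
We claim that
$$z^*-R(S_t,\mathbf v)\le2d_t+W_t(0)+W_t'.\tag{11}$$
This is immediate if $d_t\ge z^*/2$. Otherwise, every $i\in S_t$ has $r_i\ge z_t>z^*/2>d_t$. By Lemma 2(1) and $r_i-z_t\le a_i+d_t$, the left side of (11) is at most
$$d_t+W_t(0)+d_t\,p_0(S_t)\sum_{i\in S_t}\big(v_i+(\mu_i(t)-2v_i)_+\big).$$
This proves (11), since $p_0(S_t)\sum_{i\in S_t}v_i\le1$.

Let $\bar\Theta$ be the least power of two that is at least $\kappa\sqrt{2L}$. Then $\mathbb P(\theta_t>\bar\Theta)\le1/T$, so the periods with $\theta_t>\bar\Theta$ contribute at most $z^*\le B$ to the regret. Hence
$$\mathrm{Reg}(T,\mathbf v)\le B+2\underbrace{\mathbb E\sum_{t\le T}d_t}_{\mathrm{Reg}_1}+\underbrace{\mathbb E\sum_{t\le T}\mathbf 1\{\theta_t\le\bar\Theta\}\big(W_t(0)+W'_t\big)}_{\mathrm{Reg}_2}.\tag{12}$$

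### D.1 Bounding $\mathrm{Reg}_2$

By Lemma 4 with $y=1$, the terms $W'_t$ contribute at most $CBL^2$.

Let $\Theta_t$ be the least power of two that is at least $\max\{1,\theta_t\}$. On the periods with $\Theta_t=\Theta$, apply (3) and (4) with $y=\Theta^3\sqrt{A/(\omega T)}$. Their terms $W_t(0)$ contribute at most
$$C\sqrt{DT}/\Theta+CA\Theta^2L+\Theta^3\,\mathbb P(\Theta_1=\Theta)\sqrt{DT}.$$
Sum over $\Theta=1,2,4,\dots,\bar\Theta$. Since $\mathbb E\Theta_1^3\le C$ and $\bar\Theta^2\le CL$, we obtain
$$\mathrm{Reg}_2\le C\sqrt{DT}+CBL^2.\tag{13}$$

### D.2 Bounding $\mathrm{Reg}_1$

**Step 1: reduction to levels.** Apply Lemma 2(2) with $x_j=\min\{\mu_j(t),v_j\}$. By (9), an item of level $h$ has $v_j-x_j\le2v_jf_j(t)h(1+|\theta_t|)$. Items without a level have $x_j=v_j$. So (5) gives
$$p^*\sum_{j\in S^*}a_j(v_j-x_j)\le4(1+|\theta_t|)H_t^2\rho_t.$$

For the denominator, put $\chi_0(t)=1$ and $\chi_j(t)=\max\{1,n_j(t)v_j/k_j(t)\}$. Define
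$$\chi(t)=\sum_{j\in S^*\cup\{0\}}p_j(S^*)\chi_j(t),\qquad\chi=\max_{t\le T}\chi(t).$$
The inequality $\max\{1,s-|\theta|\}\ge s/(1+|\theta|)$ shows that $x_j\ge v_j/\big(\chi_j(t)(1+|\theta_t|)^2\big)$. By Jensen's inequality,
$$p^*\Big(1+\sum_{j\in S^*}x_j\Big)\ge\frac1{\chi(t)(1+|\theta_t|)^2}.$$
Thus $d_t\le4(1+|\theta_t|)^3\chi(t)H_t^2\rho_t$.

The draw $\theta_t$ is independent of $(\chi(t),H_t,\rho_t)$. We integrate over it first and then use $\chi(t)\le\chi$. This gives
$$\mathrm{Reg}_1\le C\sum_hh^2\,\mathbb E[\chi Z_h],\qquad Z_h=\sum_{t\le T:\ H_t=h}\rho_t.\tag{14}$$
By Lemma 3 and convexity, $\mathbb E\chi^{24}\le C$.

**Step 2: counting periods.** Fix a level $h$, and set
$$q=e^{-h^2/48},\qquad\Lambda=q^{-1/8},\qquad\gamma=\frac{h^2}{\mathbb P(3h\le\theta_1\le4h)}.$$
Bounding the Gaussian density from below on $[3h,4h]$ gives
$$1\le\gamma\le Che^{8h^2/\kappa^2}=Che^{h^2/1800}.$$

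For $\rho\in\{\omega/2,\omega/4,\dots\}$, let $\mathcal T_\rho$ be the set of periods $t\le T$ with $H_t=h$ and $\rho<\rho_t\le2\rho$. Then $Z_h\le2\sum_\rho\rho|\mathcal T_\rho|$. Let $\mathcal T'_\rho\subseteq\mathcal T_\rho$ consist of the periods in which coarse items contribute at least $\rho/2$ to $\rho_t$.

Membership of $t$ in either set is determined before $\theta_t$ is drawn. With conditional probability $h^2/\gamma$, the draw lies in $[3h,4h]$, and then Lemma 5 applies. We compare its conclusions with the budget (3) for $\Theta=4h$. Part 1 gives
$$\rho\,\mathbb E|\mathcal T_\rho|\le C\gamma\Big(\frac D\rho+AL\Big).\tag{15}$$
Part 2 implies $\rho\le5W_t(\frac{\Lambda\rho}{5\omega})+4\Lambda W_t(\frac{\Lambda^2\rho}\omega)$, and so
$$\rho\,\mathbb E|\mathcal T'_\rho|\le C\gamma\Big(\frac D{\Lambda\rho}+\Lambda AL\Big).\tag{16}$$

**Step 3: high levels are rare.** For any positive numbers $F_j$,
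$$\mathbb E\max_{t\le T}\ p^*\sum_{j\text{ of level }h}u_jf_j(t)\mathbf 1\{f_j(t)\le F_j\}\le4q\,p^*\sum_{j\in S^*}u_jF_j.\tag{17}$$
For $h\ge2$ this follows from Lemma 3 with $x=h/2$. For $h=1$ it holds because $4q\ge1$.

With $F_j=1$, the right side of (17) is at most $4q\omega$. With $F_j=\Lambda^2\rho(1/\omega+1/a_j)$, it is at most $8q\Lambda^2\rho$, because $p^*z^*\le\omega$ and $p^*\sum_{j\in S^*}v_j\le1$. Markov's inequality gives
$$\mathbb P(\mathcal T_\rho\ne\emptyset)\le\frac{4q\omega}\rho,\qquad\mathbb P(\mathcal T_\rho\ne\mathcal T'_\rho)\le16q\Lambda^2.\tag{18}$$

**Step 4: summing over $\rho$.** Use (16) for $\mathcal T'_\rho$ and (15) for $\mathcal T_\rho\setminus\mathcal T'_\rho$. Both sets have at most $T$ elements. Together with (18), this yields
$$\rho\,\mathbb E|\mathcal T_\rho|\le C\Big[\min\Big\{T\rho,\frac{\gamma D}{\Lambda\rho}\Big\}+\min\Big\{q\Lambda^2T\rho,\frac{\gamma D}\rho\Big\}+\min\{qT\omega,\ T\rho,\ \gamma\Lambda AL\}\Big].$$

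Let $G=\sqrt{DT}+AL^2$. For $\alpha,\beta>0$, the sums over our dyadic values of $\rho$ satisfy
$$\sum_\rho\min\Big\{\alpha T\rho,\frac{\beta D}\rho\Big\}\le C\sqrt{\alpha\beta}\,G,\qquad\sum_\rho\min\{\alpha T\omega,\ T\rho,\ \beta AL\}\le C\alpha^{1/6}\beta^{2/3}G.\tag{19}$$
The first sum splits into two geometric series. In the second, bound each minimum by $(\alpha T\omega)^{1/6}(T\rho)^{1/6}(\beta AL)^{2/3}$, sum over $\rho\le\omega$, and use
$$(T\omega)^{1/3}(AL)^{2/3}=(DT\cdot AL^2)^{1/3}\le G.$$
It follows that
$$\mathbb EZ_h\le CG\Big(\sqrt{\gamma/\Lambda}+\Lambda\sqrt{\gamma q}+q^{1/6}(\gamma\Lambda)^{2/3}\Big)\le CG\gamma q^{1/16}.\tag{20}$$

**Step 5: the factor $\chi$ and the sum over levels.** For any event $E$, we have $\rho\,\mathbb E[|\mathcal T_\rho|\mathbf 1_E]\le\mathbb P(E)T\rho$. Combine this with (15), and apply (19) with $\alpha=\mathbb P(E)$. The result is
$$\mathbb E[Z_h\mathbf 1_E]\le CG\gamma\,\mathbb P(E)^{1/6}.$$
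The geometric mean of this bound and (20) gives $\mathbb E[Z_h\mathbf 1_E]\le CG\gamma q^{1/32}\mathbb P(E)^{1/12}$. Since $\mathbb P(\chi>s)^{1/12}\le\min\{1,Cs^{-2}\}$, we get
$$\mathbb E[\chi Z_h]=\int_0^\infty\mathbb E[Z_h\mathbf 1\{\chi>s\}]\,ds\le CG\gamma q^{1/32}.$$
Substituting into (14),
$$\mathrm{Reg}_1\le CG\sum_hh^3\exp\Big(\frac{h^2}{1800}-\frac{h^2}{1536}\Big)\le CG.$$
Together with (12), (13) and $A\le B$, this proves Theorem 1. ∎

## Appendix E. Proof of Theorem 2

**The instances.** Give weight zero to the items outside $I$. We may then assume that the policy offers only subsets of $I$. Put
$$w_i=\frac z{K(r_i-z)}\le\frac z{Ka}\le\frac12,\qquad q=\frac{8K}n\le\frac1{64},\qquad\eta=\frac1{384}\sqrt{\frac{na}{zmT}}\le\frac12.$$
For $i\in I$, let $v_i=w_i(1+\eta\xi_i)$, where the $\xi_i$ are independent Bernoulli variables with mean $q$. All these instances satisfy Assumption 1. By (6),
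$$R(S,\mathbf v)-z=p_0(S)\,\frac zK\Big(|S|-K+\eta\sum_{i\in S}\xi_i\Big).\tag{21}$$

Let $\bar p(S)=1/(1+\sum_{i\in S}w_i)$. Since $1+Kw_i=r_i/(r_i-z)\in[1/m,2/m]$, every nonempty feasible set satisfies
$$\frac m4\le p_0(S)\le\bar p(S)\le\frac{Km}{|S|}.\tag{22}$$
By (21) and (22), $z\le z^*\le z(1+\eta m)$, as required.

If $\sum_i\xi_i\ge K$, then $z^*\ge z+\eta zm/4$. This sum has mean $8K$ and variance at most $8K$. By Chebyshev's inequality it is at least $K$ with probability at least $1/2$. Thus
$$\mathbb Ez^*\ge z+\eta zm/8.\tag{23}$$

**The revenue of a policy.** Define two functions of the history:
$$M_i=\sum_{t\le T}\bar p(S_t)\mathbf 1\{i\in S_t,\ |S_t|\ge K/2\},\qquad M'_i=\sum_{t\le T}\bar p(S_t)\mathbf 1\{i\in S_t\}.$$
By (22), $M_i\le2mT$ and $\sum_iM'_i\le KmT$. The right side of (21) is negative when $|S|<K/2$. Therefore
$$\mathbb E\sum_{t\le T}\big(R(S_t,\mathbf v)-z\big)\le\frac{\eta zq}K\sum_{i\in I}\mathbb E[M_i\mid\xi_i=1].\tag{24}$$

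Let $x_i=\mathbb E[M'_i\mid\xi_i=0]\le2\,\mathbb EM'_i$, so that $\sum_ix_i\le2KmT$. Fix all coordinates of $\xi$ other than the $i$th. When $S\ni i$ is offered, the divergence of the choice distribution under $\xi_i=0$ from that under $\xi_i=1$ is
$$\log\big(1+\eta p_i(S)\big)-p_i(S)\log(1+\eta)\le\tfrac12\eta^2w_i\bar p(S),$$
where $p_i(S)$ is computed under $\xi_i=0$. The divergence is zero when $i\notin S$.

Apply the chain rule and Pinsker's inequality, and then average over the other coordinates using Jensen's inequality. This gives
$$\mathbb E[M_i\mid\xi_i=1]\le x_i+\eta mT\sqrt{w_ix_i}.$$
By the Cauchy–Schwarz inequality, $\sum_i\sqrt{w_ix_i}\le\sqrt{2nzmT/a}$. The right side of (24) is therefore at most
$$\eta zmT\Big(2q+8\eta\sqrt{\frac{2zmT}{na}}\Big)\le\frac{\eta zmT}{16}.$$
By (23), the regret averaged over $\xi$ is at least $\eta zmT/16=\sqrt{zm\cdot na\cdot T}/6144$. Some instance in the family has at least this regret. ∎
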